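\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
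\newcommand{\calT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Input Convex Neural Networks Have Width-Free Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex functions, such as energies, control costs and optimal transport potentials, are commonly learned with input convex neural networks (ICNNs). Statistical guarantees for these networks depend on either (i)~the number of weights or (ii)~the norms of the weights. Guarantees of the first kind are vacuous for overparametrized networks, and those of the second kind involve quantities that the learned function does not determine. Divol, Niles-Weed and Pooladian asked whether the dependence on the number of weights can be improved when ICNNs are used to estimate transport maps. This work shows that it can be removed. For inputs in~$\R^d$ with subexponential marginals of unit scale, the class of all $1$-Lipschitz ICNNs of depth~$L$, with arbitrary width, weights and convex nondecreasing activations, has Rademacher complexity~$\tilde O(d\sqrt{L/n})$. This bound is optimal in~$d$, $L$ and~$n$ simultaneously, up to logarithms. We then show that the semi-dual estimator over any family of uniformly smooth ICNNs of depth~$L$ has squared estimation error~$\tilde O(\mathrm{poly}(d)\sqrt{L/n})$. Once~$d$ is logarithmic in~$n$, no estimator improves on~$\sqrt{L/n}$ by more than logarithmic factors, even for strongly convex potentials and a Gaussian target. The upper bounds rest on writing an ICNN as the value of an optimal stopping problem whose payoffs are controlled by the function alone.
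\end{abstract}

\section{Introduction}

Many learning problems call for a model that is convex in its input. Convexity makes a learned energy or cost tractable to minimize~\cite{amos,chen}, and the optimal transport map between two distributions is the gradient of a convex function~\cite{brenier}. The standard model for these tasks is the input convex neural network (ICNN)~\cite{amos}, in which the weights between hidden units are nonnegative and the activations are convex and nondecreasing. ICNNs underlie widely used transport solvers~\cite{makkuva,korotin}, generative models~\cite{huang} and methods in single-cell biology~\cite{bunne}. They often have more weights than there are samples.

Convexity alone does not explain why such networks generalize. The metric entropy of the Lipschitz convex functions is of order~$\varepsilon^{-d/2}$~\cite{bronshtein}, and ICNNs are dense among them~\cite{chen}. Counting weights does not explain it either. Divol, Niles-Weed and Pooladian~\cite[Section~4.8]{divol} bound the error of the ICNN transport estimator of~\cite{makkuva} by a bias term plus an estimation term that grows with the number~$D$ of weights. They suggest that this dependence is not tight, since the networks perform well when~$n\ll D$, and they pose its improvement as an open question.

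We answer their question about the estimation term. Once the function computed by an ICNN is regular, depth is the only feature of the architecture that enters the bound. Specifically, we prove the following.
\begin{enumerate}
\item The $1$-Lipschitz ICNNs of depth~$L$ have Rademacher complexity~$\tilde O(d\sqrt{L/n})$ for inputs with subexponential marginals of unit scale. No restriction is placed on the width or the weights (Theorem~\ref{T:main} and Lemma~\ref{L:prune}).
\item The Lipschitz condition can be weakened to a growth condition on one sphere, which every smooth potential satisfies. Under this condition the metric entropy in the uniform norm is~$\tilde O(d^3L/\delta^2)$ at relative accuracy~$\delta$ (Theorem~\ref{T:entropy}).
\item The semi-dual estimator over any family of uniformly smooth ICNNs of depth~$L$ has squared estimation error~$\tilde O(d^{5/2}\sqrt{L/n})$ for data of unit norm scale (Theorem~\ref{T:ot}).
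\item Up to logarithms, the first bound is optimal in~$d$, $L$ and~$n$, and the third is minimax optimal in~$L$ and~$n$ (Theorems~\ref{T:lower} and~\ref{T:otlower}).
\end{enumerate}

\subsection{Related Work}

Earlier work falls into three groups. \textbf{Norm-based bounds} for general networks remove the width at the cost of products or path sums of weight norms~\cite{neyshabur,bartlett,golowich,barron}. Such norms cannot be replaced by the Lipschitz constant of the function, because wide networks with one hidden layer approximate every Lipschitz function on a compact set. We borrow two techniques from this literature. Barron and Klusowski~\cite{barron} normalize weights into a Markov chain on the units, and Golowich, Rakhlin and Shamir~\cite{golowich} apply the contraction principle inside an exponential moment. The new ingredient here is a normalization whose total mass is determined by the function.

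\textbf{Estimation of transport maps} through the semi-dual problem was analyzed by H\"utter and Rigollet~\cite{hutter}. For potentials that are only smooth and strongly convex, the squared error decays as~$n^{-2/d}$ in high dimension~\cite{hutter,manole}. The framework of~\cite{divol} turns entropy bounds into rates. It covers infinitely wide \emph{shallow} networks under a Barron norm constraint, and it treats deep ICNNs by counting weights. Tarasov et al.~\cite{tarasov} analyze minimax solvers for networks of bounded size and bounded weight norms. To our knowledge, no earlier bound for deep ICNNs is polynomial in the dimension and free of both width and weight norms.

\textbf{Expressivity of ICNNs} is studied in~\cite{gagneux,bakaev1,bakaev2,hertrich}. The depth lower bounds of~\cite{bakaev1,bakaev2} use the fact that sums and maxima of convex functions act on their sets of slopes by Minkowski addition and convex hull. Our normalization is the mean width of these sets. Gaubert and Vlassopoulos~\cite{gaubert} represent general ReLU networks as two-player stopping games. For ICNNs only the maximizing player is needed.

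\section{Input Convex Neural Networks}
\label{S:model}

We write~$|\cdot|$ for the Euclidean norm, $\ball_R$ for the closed ball of radius~$R$ about the origin of~$\R^d$, $t_+=\max(t,0)$ and~$t_-=\max(-t,0)$. The letters~$c$ and~$C$ denote positive absolute constants that may change from line to line. Let~$\calI_0$ be the set of affine functions on~$\R^d$. For~$L\ge1$, the ReLU ICNNs of depth~$L$ and arbitrary finite width are
\begin{equation}\label{E:icnn}
\calI_L=\Big\{g+\sum_{j=1}^{k}(h_j)_+ \;:\; k\ge0,\ g\in\calI_0,\ h_1,\dots,h_k\in\calI_{L-1}\Big\}.
\end{equation}
Nonnegative weights are absorbed into the~$h_j$. Since~$\calI_{L-1}\subset\calI_L$, connections may skip layers. The identity~$\max(g,h)=g+(h-g)_+$ shows that~$\calI_L$ contains every maximum of~$L+1$ affine functions. Unrolling~\eqref{E:icnn} represents~$f\in\calI_L$ by a finite tree of height at most~$L$ with root~$o$. Each node~$v$ has a set of children~$\ch(v)$ and an affine function~$g_v$, and
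\begin{equation}\label{E:tree}
h_v=g_v+\sum_{w\in\ch(v)}(h_w)_+,\qquad h_o=f.
\end{equation}

Let~$\calC_L$ be the closure of~$\calI_L$ under locally uniform convergence. It is a convex cone, invariant under affine changes of the input. Every convex nondecreasing activation is a locally uniform limit of functions~$t\mapsto\alpha+\gamma_0t+\sum_j\gamma_j(t-t_j)_+$ with all~$\gamma_j\ge0$. Hence~$\calC_L$ contains all ICNNs with~$L$ hidden layers, whatever their activations, together with their infinite-width limits. Convex quadratics belong to~$\calC_1$, so quadratic skip connections as in~\cite{korotin} cost one additional layer.

Let~$P_n$ be the empirical measure of independent samples~$X_1,\dots,X_n$ from a distribution~$P$. We seek to bound~$|P_nf-Pf|$ uniformly over~$f\in\calC_L$, under a constraint that involves only the function~$f$. A Lipschitz constraint on the region occupied by the data is not enough. Indeed, let~$P$ be uniform on the unit sphere and~$n\le e^{cd}$, so that with high probability~$\ip{X_i}{X_j}\le1/4$ for all~$i\ne j$. Then at most one term of~$f(x)=\sum_i(\ip{X_i}{x}-4/5)_+$ is positive at any point of~$\ball_1$. Thus~$f\in\calI_1$ is $1$-Lipschitz on~$\ball_1$, while~$P_nf=1/5$ and~$Pf\le ne^{-8d/25}$. This network is steep farther from the origin, which the following quantity detects.

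\begin{definition}\label{D:growth}
Let~$U$ be uniform on the sphere of radius~$\sqrt d$ in~$\R^d$. The growth of a convex function~$f:\R^d\to\R$ at scale~$\sigma>0$, and its growth at infinity, are
\begin{equation}
M_\sigma(f)=\sigma^{-1}\E\big(f(\sigma U)-f(0)\big)_+,\qquad M_\infty(f)=\sup_{\sigma>0}M_\sigma(f).
\end{equation}
\end{definition}

By convexity, $M_\sigma(f)$ is nondecreasing in~$\sigma$. Hence~$M_\infty(f)=\E(f^\infty(U))_+$, where~$f^\infty(x)=\lim_{t\to\infty}f(tx)/t$. A standard Gaussian vector is~$U$ times an independent nonnegative factor of mean at most one, so
\begin{equation}\label{E:sphere}
\E\ip{p}{U}_+\ge|p|/\sqrt{2\pi}\ge|p|/3\qquad\text{for all }p\in\R^d.
\end{equation}
Every subgradient~$p$ of~$f$ satisfies~$f^\infty\ge\ip{p}{\cdot}$. Writing~$\mathrm{Lip}(f)$ for the Lipschitz constant on~$\R^d$, we obtain
\begin{equation}\label{E:lip}
\mathrm{Lip}(f)/3\le M_\infty(f)\le\sqrt d\,\mathrm{Lip}(f).
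\end{equation}
If instead~$f$ is $\beta$-smooth, meaning that~$\nabla f$ is $\beta$-Lipschitz on~$\R^d$, then
\begin{equation}\label{E:smooth}
M_\sigma(f)\le|\nabla f(0)|+\beta\sigma d/2.
\end{equation}
We first treat finite ReLU networks with bounded~$M_\infty$ (Section~\ref{S:main}). We then pass to~$\calC_L$ and to finite scales (Section~\ref{S:growth}), apply the results to optimal transport (Section~\ref{S:ot}), and give matching lower bounds (Section~\ref{S:lower}).

\section{Input Convex Neural Networks Have Width-Free Sample Complexity}
\label{S:main}

The Rademacher complexity of a class~$\calF$ is~$\calR_n(\calF)=\E\sup_{f\in\calF}n^{-1}\sum_i\epsilon_if(X_i)$, where the~$\epsilon_i$ are independent uniform signs. We need only a tail condition on the one-dimensional marginals of~$X\sim P$.

\begin{assumption}\label{A:tails}
There is~$s>0$ such that~$\E\exp(|\ip{u}{X}|/s)\le2$ for every unit vector~$u$.
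\end{assumption}

The standard Gaussian distribution and the uniform distribution on~$\{-1,1\}^d$ satisfy this with~$s=2$. Every distribution on~$\ball_R$ satisfies it with~$s=2R$.

\begin{theorem}\label{T:main}
Let~$\calF=\{f\in\calI_L: f(0)=0,\ M_\infty(f)\le M\}$ and~$n\ge\max(3,dL)$. Under Assumption~\ref{A:tails},
\begin{equation}\label{E:main}
\E\sup_{f\in\calF}|P_nf-Pf|\le4\calR_n(\calF)\le CMs\sqrt{\frac{dL}{n}}\,\log^{5/2}n.
\end{equation}
\end{theorem}

The proof starts from an exact representation of the network in which neither its width nor its weights appear.

\begin{lemma}\label{L:stop}
Let~$M>0$ and let~$f\in\calI_L$ satisfy~$M_\infty(f)\le M$. There is a finite probability space with a filtration~$(\calH_t)$ and an adapted process~$(u_t,a_t,b_t)_{t=1}^{L+1}$ satisfying~$|u_t|\le1$, $a_t,b_t\ge0$, $a_tb_t=0$ and~$b_{L+1}=0$, such that for all~$x$
\begin{equation}\label{E:stop}
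f(x)-f(0)=6M\max_\tau\E\big[\ip{u_\tau}{x}-b_\tau-A_\tau\big],\qquad A_t=\sum_{j<t}a_j.
\end{equation}
The maximum is over stopping times with values in~$\{1,\dots,L+1\}$.
\end{lemma}

\begin{proof}
We may assume that~$f$ is not constant. In the tree~\eqref{E:tree}, absorb every unit with constant~$h_w$ into the affine part of its parent. Then~$m_v=M_\infty(h_v)$ is positive at every node by~\eqref{E:lip}. Define recursively~$c_v=\nabla g_v+\sum_{w\in\ch(v)}c_w$. The identity~$h_v^\infty=\ip{\nabla g_v}{\cdot}+\sum_{w\in\ch(v)}(h_w^\infty)_+$ gives~$h_v^\infty\ge\ip{c_v}{\cdot}$ by induction. Together with~\eqref{E:sphere}, it also gives
\begin{equation}\label{E:flow}
|c_v|\le3m_v,\qquad\sum_{w\in\ch(v)}m_w=\E h_v^\infty(U)\le m_v.
\end{equation}
We can therefore define a Markov chain that starts at~$o$, moves from~$v$ to its child~$w$ with probability~$m_w/m_v$, and otherwise moves to an absorbing state~$\dagger$. Let~$w_t$ be its state after~$t$ steps and~$(\calH_t)$ its natural filtration. Note that~$w_{L+1}=\dagger$. Set
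\[
G_v(x)=\frac{h_v(x)-h_v(0)-\ip{c_v}{x}}{m_v},\qquad
V_w(x)=\frac{h_w(x)_+-h_w(0)_+-\ip{c_w}{x}}{m_w}.
\]
Substituting into~\eqref{E:tree} yields
\begin{equation}\label{E:bellman}
G_v=\sum_{w\in\ch(v)}\frac{m_w}{m_v}V_w,\qquad
V_w(x)=\max\big\{\ip{\tilde u_w}{x}-\tilde b_w,\ G_w(x)-\tilde a_w\big\},
\end{equation}
where~$\tilde u_w=-c_w/m_w$, $\tilde b_w=h_w(0)_+/m_w$ and~$\tilde a_w=h_w(0)_-/m_w$. Let these three quantities vanish at~$\dagger$. Then~\eqref{E:bellman} is the Bellman equation of the problem in which stopping at~$w$ pays~$\ip{\tilde u_w}{x}-\tilde b_w$ and continuing costs~$\tilde a_w$. The value of that problem is~$G_o(x)$. Since~$f(x)-f(0)=\ip{c_o}{x}+m_oG_o(x)$, the process
\[
(u_t,a_t,b_t)=\frac{m_o}{6M}\Big(\frac{c_o}{m_o}+\tilde u_{w_t},\ \tilde a_{w_t},\ \tilde b_{w_t}\Big)
\]
satisfies~\eqref{E:stop}. The bound~$|u_t|\le1$ follows from~\eqref{E:flow} and~$m_o\le M$.
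\end{proof}

The slopes in~\eqref{E:stop} are bounded, but the intercepts are not. We control them with the following classical estimate of Garsia--Neveu type~\cite{garsia}, whose short proof is in the appendix.

\begin{lemma}\label{L:tail}
Let~$(\alpha_t)$ be a finite, nonnegative, adapted sequence with~$\E[\sum_{j\ge t}\alpha_j\mid\calH_t]\le\kappa$ for all~$t$. Then~$\Prob(\sum_j\alpha_j>y)\le e^{1-y/\kappa}$ for all~$y\ge0$.
\end{lemma}

We also need the contraction principle in its form for convex functions of the supremum.

\begin{proposition}[{\cite[Eq.~(4.20)]{ledoux}}]\label{P:contraction}
Let~$\calK\subset\R^n$ be bounded, let~$\phi_i:\R\to\R$ be $1$-Lipschitz with~$\phi_i(0)=0$, and let~$F:\R\to\R$ be convex and increasing. Then
\[
\E F\Big(\sup_{v\in\calK}\sum_i\epsilon_i\phi_i(v_i)\Big)\le\E F\Big(\sup_{v\in\calK}\sum_i\epsilon_iv_i\Big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:main}]
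The first inequality follows from symmetrization, since~$0\in\calF$. For the second, rescale so that~$6M=1$, and set
\[
B=2s\log n,\qquad \Delta=2B(1+\log n).
\]
Given~$f\in\calF$, we modify its representation~\eqref{E:stop} until the payoffs come from a fixed finite dictionary. We then bound the complexity of all stopping problems over that dictionary.

\emph{Clipping the linear parts.} Let~$[y]_B$ be the projection of~$y$ onto~$[-B,B]$, and replace the payoffs by~$Z_t(x)=[\ip{u_t}{x}]_B-b_t-A_t$. The value at~$x$ changes by at most~$\E\sum_t(|\ip{u_t}{x}|-B)_+$. Summed over the sample, the change is at most~$(L+1)\Xi$, where
\[
\Xi=\sup_{|u|\le1}\sum_{i=1}^n\big(|\ip{u}{X_i}|-B\big)_+.
\]
Take a $1/2$-net of the unit sphere with at most~$5^d$ points. The convex hull of twice this net contains~$\ball_1$, and the sum above is convex in~$u$. It therefore suffices to consider vectors~$2u$ with~$u$ in the net. For each of them, Assumption~\ref{A:tails} gives~$\E\exp\big((2|\ip{u}{X}|-B)_+/2s\big)\le1+2/n$. Hence~$\E e^{\Xi/2s}\le5^de^2$, and~$\E\Xi\le8sd$.

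\emph{Bounding the intercepts.} Fix~$x$ and let~$\tau$ be the optimal stopping time for~$Z_t=Z_t(x)$ given by backward induction. From any time~$t$ one may stop at the first~$j\ge t$ with~$b_j=0$. No continuation cost is paid on the way, because~$a_ib_i=0$ for all~$i$. By optimality, on the event~$\{\tau\ge t\}$,
\[
-B-A_t\le\E[Z_\tau\mid\calH_t]\le B-\E[A_\tau\mid\calH_t].
\]
Thus Lemma~\ref{L:tail} applies to~$\alpha_t=a_t\ind\{\tau>t\}$ with~$\kappa=2B$, and gives~$\Prob(A_\tau>\Delta)\le1/n$.

Let~$\nu$ be the first~$t\le L$ with~$A_t+a_t>\Delta$, and let~$\nu=L+1$ if there is none. This stopping time does not depend on~$x$, and it satisfies~$A_\nu\le\Delta$ and~$b_\nu=0$. On~$\{\tau>\nu\}$ we have~$A_\tau>\Delta$ and~$Z_\tau-Z_\nu\le2B$. Replacing the process~$Z_t$ by~$Z_{\min(t,\nu)}$ therefore changes the value by at most~$2B/n$.

In this stopped process, cap every intercept~$b_t+A_t$ at~$\Delta+2B$. A payoff affected by the cap is afterwards at most~$-\Delta-B$. The final payoff~$Z_\nu$ is unaffected and is at least~$-\Delta-B$ on every path. Waiting until the end is thus at least as good as taking an affected payoff, and the cap does not change the value.

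\emph{Rounding.} Round each slope to a $1/n$-net of~$\ball_1$, and each intercept to a grid of spacing~$B/n$ in~$[0,\Delta+2B]$. Each payoff at~$x$ moves by at most~$(|x|+B)/n$, and so does the value. The payoffs now belong to a dictionary~$\Phi$ that does not depend on~$f$, with~$\log|\Phi|\le Cd\log n$. Subtract~$B$ from all of them, which does not affect Rademacher averages. They then take values in~$[-W,0]$, where~$W=\Delta+4B\le Cs\log^2n$.

\emph{Stopping over a finite dictionary.} Condition on the sample and regard~$\Phi$ as a subset of~$[-W,0]^n$. With~$\vee$ denoting the coordinatewise maximum, define
\[
\calK_1=\conv\Phi,\qquad\calK_{j+1}=\conv\{z\vee v: z\in\Phi,\ v\in\calK_j\}.
\]
By backward induction, the vector of values of any stopping problem with~$L+1$ dates and payoffs in~$\Phi$ lies in~$\calK_{L+1}$, whatever the filtration. For~$\lambda>0$, let~$\Theta_j=\E\exp(\lambda\sup_{v\in\calK_j}\ip{\epsilon}{v})$. Taking a convex hull does not change the supremum of a linear function, so~$\Theta_1\le|\Phi|e^{\lambda^2nW^2/2}$. Since~$z_i\le0$, the map~$v_i\mapsto\max(z_i,v_i)$ is $1$-Lipschitz and fixes zero. Proposition~\ref{P:contraction} then gives
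\[
\Theta_{j+1}\le\sum_{z\in\Phi}\E\exp\Big(\lambda\sup_{v\in\calK_j}\ip{\epsilon}{z\vee v}\Big)\le|\Phi|\,\Theta_j.
\]
Applying Jensen's inequality and optimizing over~$\lambda$, we get~$\E\sup_{v\in\calK_{L+1}}\ip{\epsilon}{v}\le W\sqrt{2n(L+1)\log|\Phi|}$.

Assumption~\ref{A:tails} implies~$\E|X|\le s\sqrt{2d}$. Collecting the errors,
\[
\calR_n(\calF)\le\frac{8sd(L+1)+3B+s\sqrt{2d}}{n}+Cs\log^2n\,\sqrt{\frac{dL\log n}{n}}.
\]
Since~$dL\le n$, this proves~\eqref{E:main}.
\end{proof}

The proof separates the roles of width and depth. Width only adds chance moves to the stopping problem, and these have no effect on the bound. Each layer adds the choice of one affine function, which costs about~$d\log n$ bits. By~\eqref{E:lip}, the $\Lambda$-Lipschitz networks of depth~$L$ have complexity~$\tilde O(\Lambda sd\sqrt{L/n})$.

Theorem~\ref{T:main} does not yet apply to transport potentials. These may use other activations and may grow quadratically, and their conjugates must be controlled as well. The next section addresses these points.

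\section{Only the growth on a bounded set matters}
\label{S:growth}

A network with moderate growth at a finite scale may be arbitrarily steep farther out. The units responsible for this can be deleted with little effect near the origin. The proofs of this and all remaining results are in the appendix.

\begin{lemma}\label{L:prune}
Let~$f\in\calC_L$, $\sigma\ge4R>0$ and~$M>M_\sigma(f)$. There is~$f'\in\calI_L$ with~$f'(0)=f(0)$ such that
\begin{equation}
M_\infty(f')\le7M,\qquad\sup_{\ball_R}|f-f'|\le30MR\,e^{-\sigma/4R}.
\end{equation}
\end{lemma}

Letting~$\sigma\to\infty$ shows that any~$f\in\calC_L$ with~$M_\infty(f)\le M$ is, on every ball, a uniform limit of functions in~$\calI_L$ with~$M_\infty\le14M$. Consequently, \emph{Theorem~\ref{T:main} holds with~$\calC_L$ in place of~$\calI_L$}, that is, for all activations and for infinite width. For finite~$\sigma$, the lemma leads to an entropy bound in the uniform norm.

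\begin{theorem}\label{T:entropy}
Let~$\delta\in(0,1]$ and~$\sigma\ge4R\log(120/\delta)$. The class~$\{f\in\calC_L: f(0)=0,\ M_\sigma(f)\le M\}$ has a cover of radius~$\delta MR$ in the uniform norm on~$\ball_R$ whose log-cardinality is at most
\begin{equation}
C\,\frac{d^3L}{\delta^2}\,\log^7\Big(\frac{2dL}{\delta}\Big).
\end{equation}
\end{theorem}

The exponent of~$1/\delta$ is~$2$ in every dimension, compared with~$d/2$ for general convex functions. The uniform norm matters here because conjugation over a ball does not increase uniform distances. The same bound therefore holds for the conjugates, which need not be ICNNs of small depth.

\section{Estimating Optimal Transport Maps}
\label{S:ot}

Let~$T$ be the gradient of a convex function and let~$Q$ be the law of~$T(X)$ for~$X\sim P$. Then~$T$ is the optimal transport map from~$P$ to~$Q$ for the quadratic cost~\cite{brenier}. For a convex function~$\varphi$ with conjugate~$\varphi^*$, the semi-dual objective is~$S(\varphi)=P\varphi+Q\varphi^*$. Its minimum value is~$S_0=\E\ip{X}{T(X)}$. Given independent samples of size~$n$ from~$P$ and from~$Q$, and a family~$\calF$ of candidates, the estimator studied in~\cite{hutter,makkuva,divol} is~$\nabla\hat\varphi$, where~$\hat\varphi$ solves
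\begin{equation}\label{P:semidual}\tag{PI}
\minimize_{\varphi\in\calF}\quad S_n(\varphi)=P_n\varphi+Q_n\varphi^*.
\end{equation}
As is usual in the analysis of~\eqref{P:semidual}, we take the candidates to be smooth. We do not require a density, a Poincar\'e inequality or strong convexity.

\begin{assumption}\label{A:ot}
There are~$\beta,r>0$ such that~$\E e^{|X|/r}\le2$ and~$\E e^{|T(X)|/(\beta r)}\le2$, and every~$\varphi\in\calF$ is $\beta$-smooth with~$|\nabla\varphi(0)|\le\beta r$.
\end{assumption}

\begin{theorem}\label{T:ot}
Let~$\calF\subset\calC_L$ and~$n\ge3$, and suppose that Assumption~\ref{A:ot} holds. Let~$\hat\varphi\in\calF$ be any estimator with~$S_n(\hat\varphi)\le\inf_{\calF}S_n+\eta$. Then
\begin{equation}\label{E:ot}
\E\|\nabla\hat\varphi-T\|_{L^2(P)}^2\le2\beta\Big(\inf_{\varphi\in\calF}S(\varphi)-S_0+\eta\Big)+C\beta^2r^2d^{5/2}\sqrt{\frac Ln}\,\log^8(ndL).
\end{equation}
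\end{theorem}

The first term in~\eqref{E:ot} is the bias plus the optimization error. The bias vanishes when~$\calF$ contains the true potential. The second term is the estimation error, and it involves neither the number of weights nor their size. At fixed depth and smoothness, the network can thus be widened without limit to reduce the bias, with no increase in this term. This answers the question of~\cite{divol} for the regime~$n\ll D$.

\section{Matching Examples}
\label{S:lower}

We now give two constructions that show how far these bounds can be improved. The first matches Theorem~\ref{T:main}.

\begin{theorem}\label{T:lower}
Let~$d\ge2\log_2(L+1)$ and~$n\ge\max(3,dL)$, and let~$P$ be uniform on~$\{-1,1\}^d$. Then
\begin{equation}
\E\sup\big\{P_nf-Pf:\ f\in\calI_L,\ \mathrm{Lip}(f)\le1\big\}\ge\frac{c}{\log^2n}\,d\sqrt{\frac Ln}.
\end{equation}
\end{theorem}

Hence Theorem~\ref{T:main} is sharp up to logarithms, including the factor~$\sqrt d$ lost in~\eqref{E:lip}. The networks in the construction have width at most~$d$. In this worst case, width beyond~$d$ therefore adds only logarithmic factors to the complexity.

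The second construction concerns transport. Under a Poincar\'e inequality and strong convexity, parametric classes admit rates of order~$1/n$~\cite{divol}. One might hope for a width-free rate~$\mathrm{poly}(d,L)/n$ under these stronger assumptions. The following result excludes it.

\begin{theorem}\label{T:otlower}
Let~$n\ge3$, $1\le L\le n$ and~$d\ge2\lceil\log_2n\rceil$, and let~$Q$ be the standard Gaussian distribution on~$\R^d$. There is a finite family of potentials~$\varphi_\omega\in\calC_L$ with~$I\preceq\nabla^2\varphi_\omega\preceq2I$ and~$|\nabla\varphi_\omega(x)-x|\le1$ for all~$x$, with the following property. Let~$P_\omega$ be the distribution that~$\nabla\varphi_\omega$ maps to~$Q$. Every estimator~$\hat T$ based on independent samples of size~$n$ from~$P_\omega$ and~$Q$ satisfies
\begin{equation}
\max_\omega\ \E\|\hat T-\nabla\varphi_\omega\|^2_{L^2(P_\omega)}\ge\frac{c}{\log^Cn}\sqrt{\frac Ln}.
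\end{equation}
\end{theorem}

Each~$P_\omega$ is a $1$-Lipschitz image of a Gaussian, so it satisfies a Poincar\'e inequality with constant one. The family satisfies Assumption~\ref{A:ot} with~$\beta=2$ and~$r=C\sqrt d$. Theorems~\ref{T:ot} and~\ref{T:otlower} therefore identify the minimax rate for smooth ICNN potentials of depth~$L$ as~$\sqrt{L/n}$, up to factors polynomial in~$d$ and~$\log n$. For~$d=2\lceil\log_2n\rceil$ the two bounds differ only by a power of~$\log n$.

\section{Discussion}

We have shown that the sample complexity of an ICNN is controlled by its depth, the dimension, and the regularity of the function it computes. Nonnegative weights prevent the growth of different units from cancelling. As a result, a constraint on the output provides the normalization that has to be imposed on the weights of a general network. For transport maps, the smoothness that is already needed for the stability of the semi-dual problem is such a constraint.

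These results have limitations. They do not bound the bias in~\eqref{E:ot}, about which~\cite{divol} also asks, and they do not provide an efficient algorithm for~\eqref{P:semidual}. We do not claim that the powers of~$d$ in Theorems~\ref{T:entropy} and~\ref{T:ot} are optimal. Finally, Theorem~\ref{T:otlower} needs the dimension to grow logarithmically with~$n$, so it leaves open the exact rate for fixed~$d$ and~$L$.

\newpage
\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{L:tail}]
Let~$A=\sum_j\alpha_j$ and~$F(y)=\E(A-y)_+$. For~$y\ge0$, let~$\nu$ be the first time at which the partial sum exceeds~$y$. This time is finite exactly when~$A>y$, and then~$A-y\le\sum_{j\ge\nu}\alpha_j$. Conditioning on~$\calH_\nu$ gives~$F(y)\le\kappa\Prob(A>y)$. The right-hand side equals~$-\kappa F'(y)$ for almost every~$y$. Since~$F(0)\le\kappa$, it follows that~$F(y)\le\kappa e^{-y/\kappa}$. For~$y\ge\kappa$, Markov's inequality gives~$\Prob(A>y)\le F(y-\kappa)/\kappa\le e^{1-y/\kappa}$. For~$y<\kappa$ the claim is trivial.
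\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:prune}]
The functional~$M_\sigma$ is continuous under locally uniform convergence, and approximants of~$f$ can be shifted to agree with~$f$ at the origin. Since~$4e^2<30$, it suffices to treat~$f\in\calI_L$ with~$M_\sigma(f)\le M$ and to obtain the error bound~$4e^2MRe^{-\sigma/4R}$.

\emph{A bound on Bregman gaps.} Let~$J(g)=\sigma^{-1}(\E g(\sigma U)-g(0))$. This functional is linear in~$g$, vanishes on affine functions, and is at most~$M_\sigma(g)$. Let~$g$ be convex, $x\in\ball_R$, $p\in\partial g(x)$ and~$p_0\in\partial g(0)$. The two subgradient inequalities give, for all~$y$,
\[
g(y)-g(0)-\ip{p_0}{y}\ge\big(\ip{p-p_0}{y}-R|p-p_0|\big)_+.
\]
Take~$y=\sigma U$. By~\eqref{E:sphere} and the symmetry of~$U$, we get~$J(g)\ge|p-p_0|(1/\sqrt{2\pi}-R/2\sigma)\ge|p-p_0|/4$. The left-hand sides in the next display are nonnegative and add up to~$\ip{p-p_0}{x}$. Hence
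\begin{equation}\label{E:gaps}
g(x)-g(0)-\ip{p_0}{x}\le4RJ(g),\qquad g(0)-g(x)+\ip{p}{x}\le4RJ(g).
\end{equation}

\emph{Construction.} In the tree~\eqref{E:tree}, replace~$(h_w)_+$ by~$h_w$ whenever~$h_w\ge0$ on~$\ball_R$, and by~$0$ whenever~$h_w\le0$ on~$\ball_R$. This leaves~$f$ unchanged on~$\ball_R$ and can only lower it elsewhere, so~$M_\sigma(f)\le M$ still holds. For every node~$w\ne o$, the function~$h_w$ now takes both signs on~$\ball_R$.

In this proof, let~$m_w=J((h_w)_+)$. This number is positive, since~$(h_w)_+$ has both a zero and a nonzero subgradient in~$\ball_R$. Apply the second bound in~\eqref{E:gaps} to~$g=(h_w)_+$. If~$h_w(0)\ge0$, choose~$x$ with~$h_w(x)<0$ and~$p=0$. If~$h_w(0)<0$, choose~$x$ with~$h_w(x)>0$ and~$p\in\partial h_w(x)$. In both cases we obtain
\begin{equation}\label{E:bias}
|h_w(0)|\le4Rm_w.
\end{equation}
Let~$a_w=h_w(0)_-/m_w$, and let~$A_w$ be the sum of~$a_v$ over the proper ancestors~$v\ne o$ of~$w$. We have
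\[
\sum_{w\in\ch(o)}m_w=J(f)\le M,\qquad\sum_{w\in\ch(v)}m_w=J(h_v)\le m_v(1+a_v/\sigma)\quad(v\ne o).
\]
Set~$\mu_o=1$ and~$\mu_w=m_we^{-A_w/\sigma}/M$. Then~$\sum_{w\in\ch(v)}\mu_w\le\mu_v$ at every node. Thus there is a random downward path~$o,w_1,w_2,\dots$, possibly ending early, that visits each node~$w$ with probability~$\mu_w$.

Call~$w$ \emph{cut} if~$A_w\le\sigma<A_w+a_w$. Let~$f'\in\calI_L$ be obtained by deleting all cut nodes with their subtrees, so that~$f'\le f$. Every cut node has~$h_w(0)<0$. The deletion therefore does not change the value at the origin of any retained node, and~$f'(0)=f(0)$. All cut nodes and all retained nodes~$w\ne o$ satisfy~$m_w\le eM\mu_w$.

\emph{Growth of~$f'$.} Call a set~$\calT$ of non-root nodes admissible if the parent of each of its nodes lies in~$\calT\cup\{o\}$. Let~$\ell_\calT=g_o+\sum_{w\in\calT}g_w$. Let~$\partial\calT$ be the set of non-root nodes outside~$\calT$ whose parent lies in~$\calT\cup\{o\}$. Expanding~\eqref{E:tree} gives~$f=\max_\calT\ell_\calT$ over admissible sets. Summing~\eqref{E:tree} at the origin over~$\calT\cup\{o\}$ gives
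\begin{equation}\label{E:telescope}
f(0)-\ell_\calT(0)=\sum_{w\in\calT}h_w(0)_-+\sum_{w\in\partial\calT}h_w(0)_+.
\end{equation}
Apply these identities to the tree of~$f'$. Along any path, the~$a_w$ of the retained nodes add up to at most~$\sigma$. The first sum in~\eqref{E:telescope} is therefore at most~$eM\sum_{w\in\calT}\mu_wa_w\le eM\sigma$. A path meets~$\partial\calT$ at most once, so by~\eqref{E:bias} the second sum is at most~$4eRM\le eM\sigma$. Every~$\ell_\calT$ thus has intercept at least~$f(0)-2eM\sigma$, and
\[
(f')^\infty(y)=\max_\calT\ip{\nabla\ell_\calT}{y}\le f(y)-f(0)+2eM\sigma.
\]
Taking~$y=\sigma U$ gives~$M_\infty(f')\le(1+2e)M\le7M$.

\emph{Error.} Fix~$x\in\ball_R$ and return to the tree of~$f$. Let~$\calT(x)$ be the largest admissible set on which~$h_w(x)>0$, so that~$f(x)=\ell_{\calT(x)}(x)$. Removing the deleted nodes from~$\calT(x)$ shows that~$f(x)-f'(x)$ is at most the sum of~$h_w(x)$ over the cut nodes in~$\calT(x)$. For such a node, the first bound in~\eqref{E:gaps} with~$p_0=0$ gives~$h_w(x)\le4Rm_w\le4eRM\mu_w$. Hence
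\begin{equation}\label{E:pruneerror}
0\le f(x)-f'(x)\le4eRM\,\Prob\Big(\sum_t\alpha_t>\sigma\Big),\qquad\alpha_t=a_{w_t}\ind\{w_t\in\calT(x)\},
\end{equation}
where~$\alpha_t=0$ after the path ends.

For~$v\in\calT(x)$, let~$\calT_v$ consist of~$v$ and its descendants in~$\calT(x)$. The affine function~$\ell=\sum_{w\in\calT_v}g_w$ lies below~$(h_v)_+$ and touches it at~$x$. Apply~\eqref{E:telescope} to the network~$(h_v)_+$, and then the second bound in~\eqref{E:gaps}. This gives
\[
\sum_{w\in\calT_v}m_wa_w\le h_v(0)_+-\ell(0)\le4Rm_v.
\]
Since~$\mu_w/\mu_v\le m_w/m_v$ for~$w\in\calT_v$, it follows that~$\E[\sum_{j\ge t}\alpha_j\mid w_t=v]\le4R$. The same conditional expectation is zero if~$v\notin\calT(x)$. By Lemma~\ref{L:tail}, the probability in~\eqref{E:pruneerror} is at most~$e^{1-\sigma/4R}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:entropy}]
Rescale so that~$M=R=1$. By Lemma~\ref{L:prune}, applied with~$2M$ in place of~$M$, every function in the class is within~$\delta/2$ on~$\ball_1$ of a member of
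\[
\calF'=\{f\in\calI_L: f(0)=0,\ M_\infty(f)\le14\}.
\]
It suffices to cover~$\calF'$ at radius~$\delta/2$. Its members are $42$-Lipschitz by~\eqref{E:lip}.

Recall that points~$x_1,\dots,x_k$ are $\gamma$-shattered if there are thresholds~$t_i$ such that, for every sign vector~$\zeta$, some function in the class satisfies~$\zeta_i(f(x_i)-t_i)\ge\gamma$ for all~$i$. Suppose that~$\calF'$ $\gamma$-shatters~$k\ge\max(3,dL)$ points of~$\ball_1$, where~$\gamma\le1$. Let~$P$ be uniform on these points and take~$n=k$. Each point is sampled exactly once with probability at least~$1/e$, so~$\calR_k(\calF')\ge\gamma/e$. Theorem~\ref{T:main} gives~$k\le CdL\gamma^{-2}\log^5k$, and hence
\begin{equation}\label{E:fat}
k\le CdL\gamma^{-2}\log^5(2dL/\gamma).
\end{equation}
This bound also holds, trivially, when~$k<\max(3,dL)$.

We use the following consequence of~\cite[Lemma~3.5]{alon}. Consider a class of functions from a set of~$m$ points to~$[-b,b]$, and let~$0<\varepsilon\le b$. If the class does not $(\varepsilon/4)$-shatter more than~$k\ge1$ points, then it has a uniform $\varepsilon$-cover of log-cardinality at most~$Ck\log^2(Cmb/\varepsilon)$.

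Apply this with~$b=42$ and~$\varepsilon=\delta/8$ on a $(\delta/400)$-net of~$\ball_1$, for which~$\log m\le d\log(1200/\delta)$. Two members of~$\calF'$ in the same ball of this cover differ on~$\ball_1$ by at most~$\delta/4+84\delta/400\le\delta/2$. Choosing one member from each ball that meets~$\calF'$ and using~\eqref{E:fat} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ot}]
Replacing~$X$ by~$X/r$, $T(X)$ by~$T(X)/(\beta r)$ and~$\varphi$ by~$\varphi(r\,\cdot)/(\beta r^2)$, we may assume that~$\beta=r=1$. Adding a constant to~$\varphi$ changes neither~$S$ nor~$S_n$, so we may also assume that~$\varphi(0)=0$ on~$\calF$. Realize the sample from~$Q$ as the image under~$T$ of a second, independent sample from~$P$, with empirical measure~$P_n'$. Define
\[
G_\varphi(x)=\varphi(x)+\varphi^*(T(x))-\ip{x}{T(x)}\ge0.
\]
Then~$S(\varphi)-S_0=PG_\varphi$, and
\begin{equation}\label{E:basic}
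S_n(\varphi)=(P_n-P_n')\varphi+P_n'G_\varphi+P_n'\ip{\cdot}{T(\cdot)}.
\end{equation}

Let~$\rho=2\log n$, $R=4\rho$ and~$E=\{x:|x|\le\rho,\ |T(x)|\le\rho\}$, so that~$P(E^c)\le4/n^2$. Define the truncated gap
\[
g_\varphi(x)=\ind_E(x)\max_{x'\in\ball_R}\big\{\ip{x'-x}{T(x)}-\varphi(x')+\varphi(x)\big\}.
\]
It satisfies~$0\le g_\varphi\le G_\varphi$. For~$x\in E$, the point~$x'=x+T(x)-\nabla\varphi(x)$ lies in~$\ball_R$, because~$|\nabla\varphi(x)|\le1+|x|$. Smoothness then gives~$g_\varphi(x)\ge\frac12|T(x)-\nabla\varphi(x)|^2$. Outside~$E$ we use~$|T(x)-\nabla\varphi(x)|\le1+|x|+|T(x)|$ and the Cauchy--Schwarz inequality. Thus, for every~$\varphi\in\calF$,
\begin{equation}\label{E:stability}
\tfrac12\|\nabla\varphi-T\|_{L^2(P)}^2\le Pg_\varphi+C/n.
\end{equation}

Fix~$\bar\varphi\in\calF$ with~$S(\bar\varphi)<\infty$. If there is none, the theorem is trivial. By~\eqref{E:basic} and the choice of~$\hat\varphi$,
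\[
P_n'g_{\hat\varphi}\le P_n'G_{\hat\varphi}\le P_n'G_{\bar\varphi}+(P_n-P_n')(\bar\varphi-\hat\varph)+\eta.
\]
Taking expectations,
\begin{equation}\label{E:oracle}
\E Pg_{\hat\varphi}\le S(\bar\varphi)-S_0+\eta+\E\sup_{\varphi\in\calF}(P-P_n')g_\varphi+\E\sup_{\varphi\in\calF}(P_n'-P_n)\varphi.
\end{equation}
Since~$|\varphi(x)|\le|x|+|x|^2/2$, replacing~$\varphi$ by~$\varphi\ind_E$ in the last term costs at most~$C/n$.

Let~$\sigma=4R\log(120n)$ and~$M=1+\sigma d/2$. By~\eqref{E:smooth}, $M_\sigma(\varphi)\le M$ on~$\calF$, so Theorem~\ref{T:entropy} applies for all~$\delta\in[1/n,1]$. The maps~$\varphi\mapsto g_\varphi$ and~$\varphi\mapsto\varphi\ind_E$ are $2$-Lipschitz from the uniform norm on~$\ball_R$ to the uniform norm on~$\R^d$. Their values on~$\calF$ are bounded by~$CR^2\le CMR$. By symmetrization and Dudley's entropy integral, stopped at relative scale~$1/n$, each of the last two terms in~\eqref{E:oracle} is at most
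\[
CMR\bigg(\frac1n+\sqrt{\frac{d^3L}{n}}\,\log^{7/2}(2ndL)\Big(1+\int_{1/n}^1\frac{d\delta}{\delta}\Big)\bigg).
\]
As~$MR\le Cd\log^3n$, this is at most~$Cd^{5/2}\sqrt{L/n}\,\log^8(ndL)$. Combining with~\eqref{E:stability} and taking the infimum over~$\bar\varphi$ proves~\eqref{E:ot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Let~$k=\lfloor\log_2(L+1)\rfloor$, $N=2^k$, $K=\lfloor d/2k\rfloor$ and~$m=d-Kk$. Then~$N\ge L/2$, $K\ge d/4k$, $m\ge d/2$ and~$KN\le n$. Write~$x=(x^1,\dots,x^K,z)$ with~$x^j\in\R^k$ and~$z\in\R^m$.

Let~$Z$ be the $n\times m$ matrix whose rows are the $z$-parts of the samples. Let~$\Psi$ be the $n\times KN$ matrix with entries
\[
\Psi_{i,(j,v)}=\ind\{X_i^j=v\}-1/N,\qquad j\le K,\quad v\in\{-1,1\}^k.
\]
These two matrices are independent. The rows of~$\Psi$ are independent and centered, with squared norm~$K(1-1/N)$ and covariance at most~$I/N$. Let~$\Gamma=Z^\top\Psi$, with columns~$\Gamma_{j,v}$. Let~$\mathcal E$ be the set of vectors in~$\{0,1\}^{KN}$ with at most one nonzero entry for each~$j$, so that~$|\mathcal E|=(N+1)^K\le2^d$. We use three events.

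First, for independent $q\times q$ matrices with~$0\preceq Y_i\preceq bI$, the matrix Chernoff inequality~\cite[Theorem~5.1.1]{tropp} gives~$\E\|\sum_iY_i\|\le2\|\sum_i\E Y_i\|+b\log q$. Hence~$\E\|\Psi\|^2\le2n/N+K\log n$. With probability at least~$47/48$, we thus have~$\|\Psi\|^2\le C(n/N)\log n$.

Second, condition on~$\Psi$. For a unit vector~$u$, the variable~$\ip{u}{\Gamma e}$ is a Rademacher sum with variance~$|\Psi e|^2$. Apply Hoeffding's inequality with a union bound over~$\mathcal E$ and a $1/2$-net of the sphere. With probability at least~$47/48$, we have~$|\Gamma e|\le C\sqrt d\,|\Psi e|$ for all~$e\in\mathcal E$.

Third, given~$\Psi$, the squared Frobenius norm~$\|\Gamma\|_F^2$ has mean~$mnK(1-1/N)\ge mnK/2$. As for any Rademacher sum in a Hilbert space, its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it is at least~$mnK/4$ with probability at least~$1/12$.

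With probability at least~$1/24$ all three events hold, and then
\begin{equation}\label{E:good}
|\Gamma e|\le H|e|\ \text{ for all }e\in\mathcal E,\qquad\|\Gamma\|_F^2\ge\frac{mnK}{4},\qquad\text{where }H=C\sqrt{\frac{nd\log n}{N}}.
\end{equation}
On this event, let~$\theta=(C_1\log n)^{-1/2}\le1$ for a constant~$C_1$ chosen below. Let~$p_{j,v}=\theta\Gamma_{j,v}/H$, and define
\[
f(x)=\sum_{j=1}^K\max_{v\in\{-1,1\}^k}\big\{\ip{v}{x^j}+\ip{p_{j,v}}{z}\big\}.
\]
Since~$N\le L+1$, we have~$f\in\calI_L$. By~\eqref{E:good}, $|p_{j,v}|\le\theta$ and~$\mathrm{Lip}(f)^2\le Kk+\theta^2K\le2Kk$.

On the sample, choose~$v=X_i^j$ in each maximum. Because~$\sum_vp_{j,v}=0$ for each~$j$, we get
\[
P_nf\ge Kk+\frac{\theta\|\Gamma\|_F^2}{Hn}\ge Kk+\frac{\theta mK}{4H}.
\]
At a fresh point~$x\sim P$, every~$v\ne x^j$ has~$\ip{v}{x^j}\le k-2$. The $j$th maximum is therefore at most
\[
k+\ip{p_{j,x^j}}{z}+\sum_v\big(\ip{p_{j,v}-p_{j,x^j}}{z}-2\big)_+.
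\]
The middle term has mean zero. By Hoeffding's inequality,
\[
Pf\le Kk+KN\int_2^\infty e^{-t^2/8\theta^2}\,dt\le Kk+2KN\theta^2n^{-C_1/2}.
\]
We have~$N\le n$ and~$H\le Cn^{3/2}$. For a large enough absolute constant~$C_1$, the last term is thus at most~$\theta mK/8H$. The $1$-Lipschitz function~$f/\sqrt{2Kk}$ then has deviation at least
\[
\frac{\theta mK}{8H\sqrt{2Kk}}\ge\frac{c\,d}{k\log n}\sqrt{\frac Nn}\ge\frac{c\,d}{\log^2n}\sqrt{\frac Ln}.
\]
Outside the event~\eqref{E:good}, the supremum is nonnegative, since the class contains zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:otlower}]
Let~$m=\lceil\log_2n\rceil\ge2$ and~$p=2m^3$. Let~$k$ be the largest nonnegative integer with~$2^k(2p+2)\le L$, and let~$k=0$ if there is none. With~$N=2^k$ we have~$k\le m$ and~$L/(4p+4)\le N\le n$. Let~$K=\lceil\sqrt{n/N}\rceil$, and fix a set~$\mathcal Q$ of~$K$ distinct nonzero vectors in~$\{0,1\}^m$.

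\emph{The potentials.} On the real line, define
\[
\psi(t)=\sum_{j=-p}^{p}|t-j|,\qquad\chi(t)=\dist(t,2\Z)\,\ind\{|t|\le p\}\in[0,1].
\]
Both~$\psi$ and~$\psi+\chi$ are convex, with at most~$2p+2$ affine pieces. Let~$\omega\in\{0,1\}^{KN}$ be indexed by pairs~$(q,v)\in\mathcal Q\times\{-1,1\}^k$. For~$(y,z)\in\R^k\times\R^m$, set
\[
F_\omega(y,z)=\frac1K\sum_{q\in\mathcal Q}\max_{v}\big\{\ip{v}{y}+\psi(\ip{q}{z})+\omega_{q,v}\chi(\ip{q}{z})\big\}.
\]
If~$k\ge1$, each summand is a maximum of at most~$L$ affine functions. If~$k=0$, it is a convex piecewise affine function of one linear form. In both cases~$F_\omega\in\calI_L$.

Let~$\bar x$ denote the first~$k+m$ coordinates of~$x$. Let~$\xi\in\R^{k+m}$ have independent coordinates such that each~$4m\xi_l$ has a fixed smooth even density supported in~$[-1,1]$. Define~$f_\omega(x)=\E F_\omega(m\bar x+\xi)$. This is a locally uniform limit of finite averages of networks, so~$f_\omega\in\calC_L$.

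The function~$F_\omega$ has Lipschitz constant polynomial in~$m$. If~$\omega$ and~$\omega'$ differ only at~$(q,v)$, then~$|F_\omega-F_{\omega'}|\le1/K$. Placing derivatives on the density of~$\xi$, we find~$H\le m^C$ such that, for all such neighbors,
\begin{equation}\label{E:derivatives}
|\nabla f_\omega|,\ \|\nabla^2f_\omega\|\le H,\qquad|\nabla(f_\omega-f_{\omega'})|,\ \|\nabla^2(f_\omega-f_{\omega'})\|\le H/K.
\end{equation}
Moreover, $v$ cannot attain a maximum at a point where~$v_ly_l<-1/2$ for some~$l$. Hence~$f_\omega-f_{\omega'}$ vanishes outside
\[
E_v^+=\{x: v_lx_l\ge-1/m\text{ for all }l\le k\},\qquad\text{and}\qquad Q(E_v^+)\le\Big(\frac12+\frac1{2m}\Big)^k\le\frac eN.
\]
Let~$\lambda=c_0/(Hm^2)$ for a small absolute constant~$c_0\le1$, and let~$\varphi_\omega(x)=|x|^2/2+\lambda f_\omega(x)$. These potentials have the properties in the statement. With~$\gamma$ the standard Gaussian density, $P_\omega$ has density~$\pi_\omega=\gamma(\nabla\varphi_\omega)\det\nabla^2\varphi_\omega$. Since~$f_\omega$ depends on at most~$2m$ coordinates, \eqref{E:derivatives} gives
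\begin{equation}\label{E:density}
|\log(\pi_\omega/\gamma)|\le|\bar x|/m^2+2.
\end{equation}

\emph{Neighbors are hard to distinguish.} If~$\omega$ and~$\omega'$ differ only at~$(q,v)$, then~\eqref{E:derivatives} gives
\[
|\log(\pi_\omega/\pi_{\omega'})|\le\frac{\lambda H}{K}\,(|\bar x|+3m)\,\ind_{E_v^+}.
\]
Under~$Q$ conditioned on~$E_v^+$, the coordinates are independent, each with density at most twice the standard Gaussian density. Bounding~$|\bar x|$ by the sum of the absolute values of its coordinates, we see that~$e^{|\bar x|/m^2}(|\bar x|+3m)^2$ has conditional mean at most~$Cm^2$. Now use~$(\sqrt a-\sqrt b)^2\le\max(a,b)\log^2(a/b)$ and~\eqref{E:density} to obtain
\[
\int\big(\sqrt{\pi_\omega}-\sqrt{\pi_{\omega'}}\big)^2\le\frac{Cc_0^2}{K^2N}\le\frac{Cc_0^2}{n}.
\]
The law of the sample from~$Q$ does not depend on~$\omega$. For~$c_0$ small enough, the laws of the data under any two neighbors are therefore at total variation distance at most~$1/2$.

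\emph{The maps are separated.} Consider the disjoint sets
\[
E_v=\{x:\ 1/m\le v_lx_l\le m\text{ for }l\le k,\quad|x_l|\le m\text{ for }k<l\le k+m\}.
\]
Let~$\mu$ be~$e^{-3}$ times the restriction of~$Q$ to their union. On this union~$|\bar x|\le m^2$, so~\eqref{E:density} gives~$\mu\le P_\omega$ for all~$\omega$. For~$x\in E_v$ and every value of~$\xi$, each maximum in~$F_\omega(m\bar x+\xi)$ is attained at~$v$, and the argument of~$\chi$ lies in~$[-p,p]$. Thus, for arbitrary~$\omega$ and~$\omega'$, the difference~$f_\omega-f_{\omega'}$ equals~$g_v(mx_{k+1},\dots,mx_{k+m})$ on~$E_v$, where
\[
g_v(z)=\frac1K\sum_{q\in\mathcal Q}(\omega_{q,v}-\omega'_{q,v})\,\E\dist\big(\ip{q}{z+\xi'},2\Z\big)
\]
and~$\xi'$ consists of the last~$m$ coordinates of~$\xi$. The function~$g_v$ has period~$2$ in each variable. We have
\[
\dist(t,2\Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jt)}{j^2},\qquad\E\cos(\pi\ip{q}{\xi'})\ge\cos(\pi/4).
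\]
No two vectors of~$\mathcal Q$ are parallel, so the frequency~$\pi q$ arises only from the term indexed by~$q$. By Parseval's identity, the mean of~$|\nabla g_v|^2$ over~$[0,2]^m$ is at least~$cK^{-2}\sum_q|\omega_{q,v}-\omega'_{q,v}|$.

We transfer this bound to~$\mu$. Let~$\zeta$ be a standard normal variable. A Riemann sum with step~$h$ of a nonnegative unimodal function differs from its integral by at most~$h$ times its supremum. Apply this with~$h=2/m$ to the normal density restricted to~$[-m,m]$. Since~$\Prob(|\zeta|>m)\le0.2/m$, the measure~$A\mapsto\Prob(m\zeta\bmod2\in A,\ |\zeta|\le m)$ dominates~$1-1/m$ times the uniform distribution on~$[0,2)$. Also, $\Prob(1/m\le\zeta\le m)\ge\frac12(1-1/m)$. Multiplying over the coordinates, using~$(1-1/m)^m\ge1/4$, and summing over~$v$, we get
\begin{equation}\label{E:separation}
\|\nabla\varphi_\omega-\nabla\varphi_{\omega'}\|_{L^2(\mu)}^2\ge\frac{c\lambda^2}{K^2N}\,\|\omega-\omega'\|_1.
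\end{equation}

\emph{Conclusion.} Given~$\hat T$, let~$\hat\omega$ minimize~$\|\hat T-\nabla\varphi_{\hat\omega}\|_{L^2(\mu)}$. By the triangle inequality, $\|\hat T-\nabla\varphi_\omega\|_{L^2(\mu)}\ge\frac12\|\nabla\varphi_{\hat\omega}-\nabla\varphi_\omega\|_{L^2(\mu)}$. Assouad's lemma~\cite[Theorem~2.12]{tsybakov} states that if neighboring hypotheses in~$\{0,1\}^{KN}$ are at total variation distance at most~$1/2$, then~$\max_\omega\E\|\hat\omega-\omega\|_1\ge KN/4$. With~\eqref{E:separation} and~$\mu\le P_\omega$, this gives
\[
\max_\omega\E\|\hat T-\nabla\varphi_\omega\|_{L^2(P_\omega)}^2\ge\frac{c\lambda^2}{K}\ge c\lambda^2\sqrt{\frac Nn}.
\]
Since~$\lambda\ge cm^{-C}$ and~$N\ge L/(8m^3+4)$, the theorem follows.
\end{proof}

\end{document}
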